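# Simplicial concavity cuts of optimal order for concave minimization in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Porembski (2001) obtained a finite pure cutting plane algorithm for minimizing a concave function over a polytope in $\mathbb R^n$, up to a tolerance $\varepsilon>0$, by moving the apex of Tuy's cone away from the polytope. His cones may have exponentially many edges, and his depth estimate bounds the number of cuts by $O(\varepsilon^{-2n})$. We show that cones with $n$ edges suffice if the algorithm may choose where to cut. For bounded diameter and Lipschitz constant, a cut costs $O(n^4\log(1/\varepsilon))$ linear programs and first-order oracle calls. For fixed $n\ge2$ the number of cuts is then $O(\varepsilon^{-(n-1)/2})$, which is the best possible order for cuts from such cones. For a fixed polytope it is $O(\log^n(1/\varepsilon))$. A variant that also inspects neighbors of vertices tied with the incumbent is finite and exact, although its cost per cut is not polynomially bounded.

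**Key words:** Concave minimization, cutting plane, concavity cut, finite convergence, iteration complexity.

## 1. Introduction

We study the global minimization of a concave function $f:\mathbb R^n\to\mathbb R$ over a polytope $P\subset\mathbb R^n$. Some vertex of $P$ is optimal, but local information does not identify it, and the problem is $\mathcal{NP}$-hard (cf., e.g., Horst and Tuy, 1996). A *pure cutting plane algorithm* never branches. It slices off pieces of $P$ on which $f$ cannot beat the incumbent by more than a tolerance $\varepsilon$, until nothing remains.

The standard tool is the concavity cut of Tuy (1964), on which Cabot (1974) based such an algorithm. Deeper cuts are due to Porembski (1999) and, for quadratic objectives, to Konno (1976) and Qu, Zeng and Lou (2023). Termination has traditionally been enforced by the facial cuts of Majthay and Whinston (1974), which enumerate faces of $P$.

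Porembski (2001) removed the need for facial cuts when $\varepsilon>0$ and the level sets of $f$ are bounded. He pulls the apex of Tuy's cone away from the polytope and proves that the resulting cuts have a uniform positive depth. Porembski (2002) pursues this approach for $\varepsilon=0$. However, a pulled-back cone can have nearly as many edges as $P$ has vertices, and the depth estimate yields only $O(\varepsilon^{-2n})$ cuts.

Our aim is to reduce both the cost and the number of the cuts. Let $n\ge2$, let $\operatorname{diam}P\le\Delta$, and let $\delta\le\Delta$ be a distance over which $f$ drops by at most $\varepsilon>0$ from any point of $P$. For a $G$-Lipschitz function one may take $\delta=\min\{\Delta,\varepsilon/G\}$. Throughout, $c$ denotes absolute constants. We give a deterministic algorithm, using values and supergradients of $f$ and exact real arithmetic, with the following properties.

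1. Each cut comes from a cone with $n$ edges and costs $O(n^4\ln(2\Delta/\delta))$ linear programs and oracle calls (Theorem 3.1).
2. There are at most $(cn^{7/2})^n(\Delta/\delta)^{(n-1)/2}$ cuts (Theorem 4.1). For fixed $n$ this order is optimal for cuts from such cones, and the number of oracle calls is within a logarithmic factor of optimal among all deterministic algorithms (Theorem 5.1).
3. If $P$ is a union of $T$ simplices, there are at most $T(cn^3\ln(n\Delta/\delta))^n$ cuts. Once the incumbent is $2\varepsilon$-optimal, $T$ can be replaced by the number of leaves of any standard conical or simplicial branch and bound tree for the instance (Theorem 4.2).

Neither nondegeneracy nor bounded level sets are assumed. Unlike Porembski's cut, ours is not placed at a prescribed vertex. Proposition 5.2 shows that uniform depth at a prescribed vertex costs exponentially many oracle calls.

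Several ideas come from earlier work. The apex outside the polytope is Porembski's. Exchanges that increase a determinant appear in Lenstra (1983) and Awerbuch and Kleinberg (2008). Our counting arguments are packing estimates in the Funk and Hilbert geometries, and geometric estimates of the same orders are known. See Arya, da Fonseca and Mount (2023), who also balance a body against its polar, and Vernicos and Walsh (2021) for polytopes. Our contribution is an inexpensive cut whose progress can be measured in this geometry, and the resulting bounds for cutting plane algorithms.

Section 2 fixes the setting. Section 3 constructs the cuts and Section 4 counts them. Section 5 gives lower bounds, Section 6 treats $\varepsilon=0$, and Section 7 concludes.

## 2. Concavity Cuts and Simplicial Cones

The problem is

$$\text{minimize } f(x)\quad\text{s.t. } x\in P, \tag{2.1}$$

where $n\ge2$, $f$ is concave on $\mathbb R^n$, and $P$ is a full-dimensional polytope given by $m$ inequalities. We write $f_{\rm opt}$ for the optimal value, $L(\gamma)=\{y\mid f(y)\ge\gamma\}$, $B$ for the Euclidean unit ball, and $\mathbf 1$ for the all-ones vector. An oracle call at $z$ returns $f(z)$ and a supergradient $g$, so that $f(y)\le f(z)+g^{\mathsf T}(y-z)$ for all $y$.

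A bound $\Delta\ge\operatorname{diam}P$ is known to the algorithm. Unless stated otherwise, $\varepsilon>0$ and $\delta\in(0,\Delta]$ satisfies

$$f(y)\ge f(x)-\varepsilon\qquad\text{for all } x\in P,\ \|y-x\|\le\delta. \tag{2.2}$$

Such a $\delta$ exists because $f$ is continuous. It is used only in the analysis.

We maintain a polytope $P_k\subset P$ and an incumbent $\widehat x\in P$ with value $\widehat f$. *Updating* the incumbent with $v\in P$ means replacing $\widehat x$ by $v$ if $f(v)<\widehat f$. A cut is *valid* if every point it removes from $P_k$ lies in $L(\widehat f-\varepsilon)$. Since $\widehat f$ never increases, $\widehat x$ is $\varepsilon$-optimal once valid cuts have emptied $P$.

DEFINITION 2.1 *Let $z_0,\dots,z_n\in L(\widehat f-\varepsilon)$ be affinely independent, and write $y=z_0+\sum_{j=1}^n\lambda_j(y)(z_j-z_0)$. If the cone $\{y\mid\lambda_1(y),\dots,\lambda_n(y)\ge0\}$ contains $P_k$, then $\sum_j\lambda_j(y)\ge1$ is called a simplicial cut.*

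Such a cut is valid, because it removes only points of $\operatorname{conv}(z_0,\dots,z_n)$. Tuy's cut at a nondegenerate vertex is the case where $z_0$ is that vertex and $z_1,\dots,z_n$ are the points where the extended edges leave the level set. That vertex is usually a *star optimum*, i.e., one with no better neighbor.

Porembski instead uses the smallest cone containing $P_k$ whose apex is a point behind the vertex. His cuts have depth at least $\delta^2/\Delta_L$, where $\Delta_L=\operatorname{diam}L(f_{\rm opt}-\varepsilon)$ and his constant $\delta$ satisfies (2.2). The eliminated vertices are at least this far apart, so there are at most $(1+2\Delta\Delta_L/\delta^2)^n$ cuts.

To see how large his cone can be, take $P=[0,1]^n$, $f(y)=-\|y-\frac12\mathbf 1\|^2$ and the vertex $0$. The apex is $-\lambda\mathbf 1$ for some $\lambda>0$. For a vertex $v\ne0,\mathbf 1$, choose $a$ with $a_i>0$ where $v_i=0$, with $a_i<0$ where $v_i=1$, and with $a^{\mathsf T}(v+\lambda\mathbf 1)=0$. Then $a^{\mathsf T}(y+\lambda\mathbf 1)\ge0$ on $P$, with equality only at $v$. So the very first cone has at least $2^n-2$ edges.

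## 3. Adapting Simplicial Cones: Basic Concepts

We use one fixed cone, expressed in coordinates that are adjusted until the cone yields a cut. Every failed attempt increases a bounded potential.

### 3.1. FRAMES AND THEIR CONES

DEFINITION 3.1 *An affine function $\ell$ is admissible if $\ell>0$ on $P$ and $\ell\ge\delta\|\nabla\ell\|$ on $P_k$. A frame consists of a center $x\in P_k$ and admissible functions $\ell_1,\dots,\ell_n$ with linearly independent gradients.*

A frame defines affine coordinates $s=(s_1,\dots,s_n)$, their sum, and a potential:

$$s_i(y)=\frac{\ell_i(y)}{\ell_i(x)},\qquad \sigma(y)=\sum_{i=1}^ns_i(y),\qquad \Phi=|\det(\nabla s_1,\dots,\nabla s_n)|.$$

We have $s(x)=\mathbf 1$ and $\|\nabla s_i\|\le1/\delta$. Hence Hadamard's inequality gives

$$\Phi\le\delta^{-n}. \tag{3.3}$$

Put $\mu=1/(8n)$ and $\theta=\mu^2/n=1/(64n^3)$. The *cone of the frame* is

$$C=\{y\mid \sigma(y)+\mu s_j(y)\ge(n+\mu)(1-\theta)\ \text{ for } j=1,\dots,n\}. \tag{3.4}$$

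Its *test points* $z_0,\dots,z_n$ are defined by

$$s(z_0)=(1-\theta)\mathbf 1,\qquad s(z_j)=(1-\theta)\mathbf 1+2\mu\big((n+\mu)e_j-\mathbf 1\big).$$

PROPOSITION 3.1 *Every test point satisfies $\|s(z_j)-\mathbf 1\|_1\le\frac12$. If $P_k\subset C$ and all test points lie in $L(\widehat f-\varepsilon)$, then*

$$\sigma(y)\ge n(1+\theta) \tag{3.5}$$

*is a simplicial cut.*

*Proof.* We have
$$\|s(z_j)-\mathbf 1\|_1\le n\theta+2\mu(2n-2+\mu)=\tfrac12-4\mu+3\mu^2\le\tfrac12 .$$
The slack of the $i$th inequality in (3.4) equals $2\mu^2(n+\mu)$ at $z_i$ and vanishes at the other test points. Hence the test points are affinely independent and $C$ is the cone of Definition 2.1. Moreover, $\sigma(z_0)=n-\mu^2$ and $\sigma(z_j)=n+\mu^2$ for $j\ge1$. Thus $\sigma=n-\mu^2+2\mu^2\sum_j\lambda_j$, and $\sum_j\lambda_j\ge1$ is (3.5). □

### 3.2. IMPROVING A FRAME

The condition $P_k\subset C$ is checked by $n$ linear programs. If it fails, we move the center.

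PROPOSITION 3.2 *If $y\in P_k\setminus C$, then replacing the center by $y$, with $\ell_1,\dots,\ell_n$ unchanged, multiplies $\Phi$ by at least $\exp(\mu^2/2)$.*

*Proof.* The new potential is $\Phi/\prod_is_i(y)$, and all $s_i(y)$ are positive. Suppose $y$ violates the $j$th inequality of (3.4). By the inequality of arithmetic and geometric means,

$$(1+\mu)\prod_is_i(y)\le\Big(\frac{\sigma(y)+\mu s_j(y)}n\Big)^n<\Big(1+\frac\mu n\Big)^n(1-\theta)^n\le\exp(\mu-\mu^2).$$

Since $\ln(1+\mu)\ge\mu-\mu^2/2$, we get $\prod_is_i(y)<\exp(-\mu^2/2)$. □

The test points are examined by the following routine.

**TEST$(z)$.** If $f(z)\ge\widehat f-\varepsilon$, accept $z$. Otherwise take a supergradient $g$ at $z$ and set $\ell(y)=g^{\mathsf T}(y-z)$. Find a vertex $v$ of the original polytope $P$ that minimizes $\ell$, and update the incumbent with $v$. If now $f(z)\ge\widehat f-\varepsilon$, accept $z$. Otherwise return $\ell$.

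PROPOSITION 3.3 *A function returned by TEST$(z)$ is admissible and vanishes at $z$. Any admissible function that vanishes at a test point can be exchanged for one of $\ell_1,\dots,\ell_n$ so that $\Phi$ at least doubles.*

*Proof.* When $\ell$ is returned, we have $f(z)<\widehat f-\varepsilon\le f(v)-\varepsilon$. By (2.2), $\ell(y)\ge f(y)-f(z)>0$ whenever $\|y-v\|\le\delta$. Therefore $\min_P\ell=\ell(v)>\delta\|g\|$. Clearly $\ell(z)=0$.

For the second statement write $\ell/\ell(x)=1+\sum_i\alpha_i(s_i-1)$. If $\ell(z_j)=0$, then Proposition 3.1 gives $1\le\frac12\max_i|\alpha_i|$. Choose $i$ with $|\alpha_i|\ge2$. Replacing $\ell_i$ by $\ell$ multiplies $\Phi$ by $|\alpha_i|$. □

### 3.3. THE ALGORITHM

ALGORITHM S

**Choose** a vertex $\widehat x$ of $P$; **set** $\widehat f:=f(\widehat x)$, $P_0:=P$ **and** $k:=0$;
**While** $P_k\ne\emptyset$ **do**
**begin**
  choose $x\in P_k$ and **set** $\ell_i(y):=e_i^{\mathsf T}(y-x)+2\Delta$ for $i=1,\dots,n$;
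  **repeat**
    **if** there is $y\in P_k\setminus C$, **then** move the center to $y$;
    **else** apply TEST to $z_0,\dots,z_n$ in turn and, as soon as a function is returned, make the exchange of Proposition 3.3 and end the pass;
  **until** all test points have been accepted in one pass;
  **set** $x_k:=x$, $P_{k+1}:=P_k\cap\{y\mid\sigma(y)\ge n(1+\theta)\}$ **and** $k:=k+1$;
**end.**

THEOREM 3.1 *Each iteration of Algorithm S ends with a simplicial cut after at most $1+128n^3\ln(2\Delta/\delta)$ passes. It uses $O(n^4\ln(2\Delta/\delta))$ oracle calls and linear programs over $P$ or $P_k$.*

*Proof.* The initial functions have unit gradients and are at least $\Delta\ge\delta$ on $P$. They therefore form a frame, with $\Phi=(2\Delta)^{-n}$. By Propositions 3.2 and 3.3, every pass except the last multiplies $\Phi$ by at least $\exp(1/(128n^2))$. The bound on the passes now follows from (3.3).

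A pass needs at most $2n+1$ linear programs and $2n+2$ oracle calls. An accepted point stays in $L(\widehat f-\varepsilon)$ when $\widehat f$ decreases, so Proposition 3.1 applies to the last pass. □

REMARK 3.1 *The cut may be deepened by moving $z_1,\dots,z_n$ outward along the edges of $C$ within the level set. One may also search for a star optimum in every iteration and add its concavity cut, or any other valid cut. The bounds of Section 4 on the number of iterations are unaffected.*

REMARK 3.2 *Supergradients can be avoided. In TEST$(z)$, let $v$ be the Euclidean projection of $z$ onto $P$ and let $\ell(y)=(v-z)^{\mathsf T}(y-z)$. If $z$ is not accepted, then $\|v-z\|>\delta$ by (2.2). Since $\ell\ge\|v-z\|^2$ on $P$, the function $\ell$ is admissible. Theorems 3.1, 4.1 and 4.2(a) thus hold with function values alone, with projections in place of the linear programs over $P$.*

## 4. Counting the Cuts

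### 4.1. WITNESSES

The Euclidean depth of (3.5) is not what we count. Instead we compare the values of affine functions at the centers $x_k$.

DEFINITION 4.1 *A witness for a pair of iterations $k<j$ is an affine function $w$ with*

$$w(x_k)=1,\qquad w(x_j)\ge1+\theta,\qquad\|\nabla w\|\le1/\delta,\qquad w\ge0\ \text{ on }P.$$

Every pair has a witness. Indeed, $x_j\in P_{k+1}$ satisfies (3.5), so one of the coordinates $s_i$ of the final frame of iteration $k$ is at least $1+\theta$ at $x_j$.

### 4.2. A BOUND FOR ALL POLYTOPES

We use two known results about a convex body $K\subset\mathbb R^n$.

First, $K$ has a self-concordant barrier $\varphi$ with parameter $\nu\le cn$ (Nesterov and Nemirovskii, 1994, Theorem 2.5.1). This is a $C^3$ function on $\operatorname{int}K$ with positive definite Hessian $H$. With $\|u\|_x=(u^{\mathsf T}H(x)u)^{1/2}$, it has the following properties at every $x\in\operatorname{int}K$ (see Nesterov, 2004, Sections 4.1 and 4.2).

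* (B1) If $\|y-x\|_x\le1$, then $y\in K$.
* (B2) If $\|y-x\|_x\le\rho<1$, then $(1-\rho)^2H(x)\preceq H(y)\preceq(1-\rho)^{-2}H(x)$.
* (B3) $\nabla\varphi(x)^{\mathsf T}(y-x)\le\nu$ for all $y\in K$.

Second, if the centroid of $K$ is the origin, then its polar satisfies $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\le\omega_n^2$, where $\omega_n=\operatorname{vol}B$. This is the Blaschke–Santaló inequality (see Schneider, 2014).

THEOREM 4.1 *Let $\varepsilon>0$ and let $\delta\in(0,\Delta]$ satisfy (2.2). Then Algorithm S terminates with an $\varepsilon$-optimal solution of (2.1) after at most*

$$(cn^{7/2})^n\,(\Delta/\delta)^{(n-1)/2}$$

*cuts.*

*Proof.* Suppose that $N$ iterations are completed. Let $K=P+\delta B$, and translate so that its centroid is the origin. Then $K\subset3\Delta B$. Put $\rho=\theta/8$ and $E_k=\{y\mid\|y-x_k\|_{x_k}\le\rho\}$.

*Step 1: the ellipsoids $E_k$ are disjoint.* Let $w$ be a witness for $k<j$ and let $d=\|x_j-x_k\|_{x_k}$. We have $w\ge-1$ on $K$, and $x_k-(x_j-x_k)/d\in K$ by (B1). Hence $1-\theta/d\ge-1$, i.e., $d\ge\theta/2$. If there were a point $y\in E_k\cap E_j$, two applications of (B2) would give $\|y-x_j\|_{x_k}\le\rho/(1-\rho)^2\le2\rho$. Then $d\le3\rho<\theta/2$, a contradiction.

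*Step 2: each ellipsoid carries a fixed mass.* By (B2),

$$\int_{E_k}\sqrt{\det H}\ \ge\ (1-\rho)^n\sqrt{\det H(x_k)}\,\operatorname{vol}E_k\ \ge\ \omega_n(\theta/16)^n. \tag{4.6}$$

*Step 3: the ellipsoids lie in $(1-\eta)K$, where $\eta=\delta/(6\Delta)$.* By (B1), any $y\in E_k$ equals $(1-\rho)x_k+\rho y'$ with $y'\in K$. Since $x_k+\delta B\subset K$, we obtain $y+\eta K\subset y+\frac\delta2B\subset K$. Comparing support functions gives $y\in(1-\eta)K$.

*Step 4: the total mass.* The set $(1-\eta)K$ is the union of the shells $A_d=(1-d)K\setminus(1-2d)K$ over those $d\in\{\eta,2\eta,4\eta,\dots\}$ with $d<1$. Here nothing is subtracted if $2d\ge1$. In all cases $\operatorname{vol}A_d\le nd\operatorname{vol}K$.

For $y\in A_d$ we have $y+dK\subset K$, so (B3) gives $\nabla\varphi(y)\in(\nu/d)K^\circ$. The map $\nabla\varphi$ is injective and has Jacobian $H$. Consequently
$$\int_{A_d}\det H\le(\nu/d)^n\operatorname{vol}K^\circ .$$
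The Cauchy–Schwarz and Blaschke–Santaló inequalities now yield

$$\int_{A_d}\sqrt{\det H}\le\Big(\operatorname{vol}A_d\int_{A_d}\det H\Big)^{1/2}\le\omega_n\sqrt n\,\nu^{n/2}d^{-(n-1)/2}.$$

Summing over $d$ gives a geometric series with ratio at most $2^{-1/2}$. Together with Steps 1 and 3 and (4.6), this shows

$$N\le4\sqrt n\,\big(16\sqrt\nu/\theta\big)^n(6\Delta/\delta)^{(n-1)/2}.$$

This is the stated bound. By Theorem 3.1 all iterations are finite and all cuts are valid, so the algorithm stops with an $\varepsilon$-optimal incumbent. □

### 4.3. BOUNDS FOR A GIVEN INSTANCE

A polytope with few facets can contain only few centers.

PROPOSITION 4.1 *Let $Q$ be a polytope given by $r\ge n+1$ inequalities, and let $D\ge\max\{\delta,\operatorname{diam}Q\}$. Let $I$ be a finite set of iterations whose centers lie in $Q$. If every pair in $I$ has a witness that is at least $-2$ on $Q$, then*
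$$|I|\le\big(c\,rn^2\ln(rD/\delta)\big)^n.$$

*Proof.* Centers are distinct, so we may assume that $Q$ has more than one point. Write $Q=\{y\mid h_i(y)\ge0\}$ with affine $h_i$. All points below lie in the affine hull of $Q$, so we ignore those $h_i$ that vanish on $Q$. Scale the others so that $\max_Qh_i=1$. Averaging one maximizer of each gives a point $o\in Q$ with $h_i(o)\ge1/r$ for all $i$.

Put $\eta=\delta/(rD)$, $\beta=\theta/10$ and $J=\lceil\log_{1+\beta}(1+1/\eta)\rceil$. Label a point $y\in Q$ by the vector of integers $\lfloor\log_{1+\beta}(1+h_i(y)/\eta)\rfloor$. The label is determined by membership in at most $rJ$ closed half-spaces. After enlarging these slightly, the centers keep their memberships and lie in open cells of a hyperplane arrangement. The number of their labels is therefore at most

$$\sum_{i=0}^n\binom{rJ}i\le(3rJ/n)^n\le\big(c\,rn^2\ln(rD/\delta)\big)^n.$$

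Suppose that $x_k$ and $x_j$, with $k<j$ in $I$, have the same label. Then $h_i(x_j)-h_i(x_k)\le\beta(h_i(x_k)+\eta)$ for all $i$. Hence the affine combination

$$y=\frac{x_k+r\eta\,o-(x_j-x_k)/\beta}{1+r\eta}$$

lies in $Q$. For the given witness $w$ we have $w(o)\le1+D/\delta$. Since $r\eta=\delta/D\le1$,

$$(1+r\eta)\,w(y)\le1+r\eta(1+D/\delta)-\theta/\beta\le-7.$$

Thus $w(y)\le-7/2$, a contradiction. So the labels are distinct. □

Let $T$ be the least number of $n$-simplices whose union is $P$. For fixed $n$, the bottom-vertex triangulation gives $T=O(m^{\lfloor n/2\rfloor})$ (see Matoušek, 2002). Let $M(\varepsilon)$ be the least number of polyhedra that cover $P$, each contained in $L(f_{\rm opt}-\varepsilon)$ and given by at most $2n+1$ inequalities.

THEOREM 4.2 *Under the assumptions of Theorem 4.1, put $\Lambda=(cn^3\ln(n\Delta/\delta))^n$.*

*(a) Algorithm S makes at most $T\Lambda$ cuts.*

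*(b) At most $M(\varepsilon)\Lambda$ of its iterations begin with $\widehat f\le f_{\rm opt}+2\varepsilon$.*

*Proof.* (a) Apply Proposition 4.1 to each simplex, with $r=n+1$ and $D=\Delta$. All witnesses are nonnegative there.

(b) Intersect each covering polyhedron with an axis-parallel cube of side $\Delta$ that contains $P$. This gives polytopes $Q$ with $r\le4n+1$ and $D=\sqrt n\Delta$. It suffices to show that, in the iterations concerned, every coordinate $\ell/\ell(x_k)$ of the final frame is at least $-2$ on each $Q$.

The initial functions are positive on the cube. Suppose that $\ell$ was returned by TEST$(z)$. At that moment $f(z)<\widehat f-\varepsilon\le f_{\rm opt}+\varepsilon$. For $y\in L(f_{\rm opt}-\varepsilon)$ we therefore have

$$\ell(y)\ge f(y)-f(z)>-2\varepsilon,\qquad \ell(x_k)\ge\ell(v)\ge f(v)-f(z)>\varepsilon .$$

Hence $\ell(y)/\ell(x_k)\ge-2$. □

The number $M(\varepsilon)$ is at most the number of leaves in any completed run, with tolerance $\varepsilon$, of the following standard branch and bound methods (cf. Horst and Tuy, 1996).

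* The conical method discards a cone when its part in $P$ lies in the portion of the cone cut off by a hyperplane, and that portion lies in the level set. This portion is given by $n+1$ inequalities.
* The simplicial method discards a simplex $S$ when an affine minorant $a$ of $f$ on $S$ is at least $\widehat f-\varepsilon$ on $S\cap P$. Here $S\cap\{a\ge f_{\rm opt}-\varepsilon\}$ is given by $n+2$ inequalities.
* The rectangular method with affine minorants gives $2n+1$ inequalities in the same way.

Restarts remove the condition on the incumbent in (b).

COROLLARY 4.1 *Let the first incumbent satisfy $\widehat f-f_{\rm opt}\le2^{q+1}\varepsilon$ for an integer $q\ge0$. Run Algorithm S with tolerances $2^q\varepsilon,2^{q-1}\varepsilon,\dots,\varepsilon$, each time starting from $P$ and keeping the incumbent. The total number of cuts is at most $(q+1)M(\varepsilon)\Lambda$.*

*Proof.* Each run starts with an incumbent within twice its tolerance of the optimum. Both (2.2) and a covering for $\varepsilon$ remain valid for larger tolerances. Apply Theorem 4.2(b) to each run. □

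A suitable $q$ is found by evaluating $f$ at the vertices of a simplex containing $P$.

## 5. Lower Bounds

We first show that the exponent in Theorem 4.1 cannot be lowered. The argument hides a perturbation from the oracle, as is customary in information-based complexity (cf. Nemirovsky and Yudin, 1983).

Let $0<\varepsilon\le1/16$, and let $v_1,\dots,v_N$ be unit vectors with pairwise distances greater than $4\sqrt\varepsilon$. Define

$$f_0(y)=-\max\{1,\|y\|\},\qquad f_j(y)=\min\{f_0(y),\,-2\varepsilon-v_j^{\mathsf T}y\}.$$

These functions are concave and 1-Lipschitz, and their level sets are bounded. We have $f_0=-1$ on $B$ and $f_j(v_j)=-1-2\varepsilon$.

The sets $R_j=\{y\ne0\mid v_j^{\mathsf T}y\ge(1-2\varepsilon)\|y\|\}$ are pairwise disjoint, since every unit vector in $R_j$ is within $2\sqrt\varepsilon$ of $v_j$. For $y\notin R_j$ we have $v_j^{\mathsf T}y+2\varepsilon<\max\{1,\|y\|\}$, so $f_j=f_0$ near $y$. Thus oracle calls outside $R_j$ cannot distinguish $f_j$ from $f_0$.

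THEOREM 5.1 *For every $n\ge2$ there is $c_n>0$ with the following property. For $0<\varepsilon\le1/16$ there are a polytope $P\subset B$ and a number $N\ge c_n\varepsilon^{-(n-1)/2}$ such that:*

*(a) for the objective $f_0$, at least $N/(n+1)$ simplicial cuts are needed to empty $P$;*

*(b) every deterministic algorithm that finds an $\varepsilon$-optimal solution on $P$ for all concave 1-Lipschitz objectives makes at least $N-1$ oracle calls on $f_0$.*

*Proof.* Choose $v_1,\dots,v_N$ as above and maximal under inclusion. The caps of radius $4\sqrt\varepsilon$ around these points cover the sphere. This gives the bound on $N$, and it shows that $P=\operatorname{conv}(v_1,\dots,v_N)$ is full-dimensional.

(a) Here $L(\widehat f-\varepsilon)=(1+\varepsilon)B$ throughout. Each $v_j$ lies in the simplex of the cut that removes it. Some vertex $z$ of that simplex therefore satisfies $v_j^{\mathsf T}z\ge1\ge\|z\|/(1+\varepsilon)$, and so $z\in R_j$. Hence one cut removes at most $n+1$ of the $v_j$.

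(b) If at most $N-2$ calls are made, some $R_j$ contains neither a query point nor the output. The algorithm gives the same output for $f_j$. Its value is $-1$, so it is not $\varepsilon$-optimal. □

For these instances we may take $\Delta=2$ and $\delta=\varepsilon$. So (a) matches Theorem 4.1 for fixed $n$, and (b) matches the resulting number of oracle calls up to a factor $O(\log(1/\varepsilon))$.

Next we show that at least one logarithmic factor is needed in Theorem 4.2.

PROPOSITION 5.1 *Let $P=\{y\in\mathbb R^3\mid\|y\|_1\le1\}$ and $f(y)=-\|y\|_1$. For $0<\varepsilon<1$, more than $\log_{10}(1/\varepsilon)$ simplicial cuts are needed to empty $P$. For $\varepsilon=0$, no simplicial cut removes a point of $P$.*

*Proof.* We always have $L(\widehat f-\varepsilon)\subset(1+\varepsilon)P$. Suppose that $P_k\supset(1-t)P$, where $t>0$ and $\varepsilon\le t\le1/10$. Let the next cut remove the half-space $a^{\mathsf T}y>\beta$. By scaling and symmetry, assume $a_3=\|a\|_\infty=1$.

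The four points $(\pm3t,\pm3t,1-4t)$ have $\ell_1$-norm $1+2t$, so they lie outside the level set. They satisfy $a^{\mathsf T}y\ge1-10t$. If $\beta<1-10t$, they must therefore lie outside the cone of the cut. Two of them then violate the same one of its three inequalities, and so does their midpoint. But this midpoint has norm at most $1-t$ and belongs to $P_k$, a contradiction.

Hence $\beta\ge1-10t$ and $P_{k+1}\supset(1-10t)P$. Induction from $t=\varepsilon$ proves the first claim. Letting $t\to0$ proves the second. □

Finally, inexpensive cuts cannot have uniform depth at a prescribed vertex. By depth we mean the distance from the eliminated vertex to the cutting hyperplane.

PROPOSITION 5.2 *Let $n\ge3$, $\varepsilon=1/(16n)$ and $0<h\le\frac12$. There is a polytope $P\subset B$, given by $3n-1$ inequalities, for which the origin is a nondegenerate star optimum of $f_0$ and the following holds. Any deterministic procedure that always returns a valid cut at a given star optimum needs at least $2^{n-2}-n$ oracle calls to return one of depth greater than $h$ at the origin.*

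*Proof.* Let $\xi=\sqrt{(1-h^2)/(n-1)}$, and let the $v_j$ be the $2^{n-1}$ unit vectors $(\pm\xi,\dots,\pm\xi,-h)$. Their distances are at least $2\xi>4\sqrt\varepsilon$. Take an $(n-1)$-simplex in the hyperplane $y_n=-h$ that contains all $v_j$, and form the cone over it with apex $0$. Let $P$ be the part of this cone where $y_n\ge-h$ and $|y_i|\le\xi$ for $i<n$. Then $P\subset B$, so $f_0$ is constant on $P$.

A cut of depth greater than $h$ removes $-he_n$. This point is the midpoint of $2^{n-2}$ disjoint pairs of the $v_j$, so at least $2^{n-2}$ of the $v_j$ are removed. If fewer than $2^{n-2}-n$ calls were made, then for one of these the set $R_j$ contains no query point and no neighbor of $0$. The origin is then also a star optimum of $f_j$. For $f_j$ the procedure returns the same cut, which is not valid. □

## 6. Exact Solutions

By Proposition 5.1, the case $\varepsilon=0$ requires a second kind of cut. We obtain it from the vertex ranking of Murty (1968), stopped at the first vertex that is worse than the incumbent.

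In this section the incumbent is always a vertex of $P$. Let $\varepsilon_0$ be the smallest positive difference between the values of $f$ at two vertices of $P$, with $\varepsilon_0=1$ if all these values agree. Let $\delta\in(0,\Delta]$ now satisfy

$$f(y)\ge f(x)-\varepsilon_0\qquad\text{for all }x\in P,\ \|y-x\|\le2\delta. \tag{6.7}$$

The algorithm knows neither $\varepsilon_0$ nor $\delta$. We run Algorithm S with $\varepsilon=0$ and the following routine in place of TEST.

**EXACT TEST$(z)$.**

1. If $f(z)\ge\widehat f$, accept $z$. Otherwise determine $\ell$ and $v$ and update the incumbent as in TEST. Set $U:=\{v\}$ and $W:=\emptyset$.
2. If $U=W$, stop the whole algorithm. Otherwise let $u$ minimize $\ell$ over $U\setminus W$. If $f(u)=\widehat f$, add $u$ to $W$, add its neighbors in $P$ to $U$, update the incumbent with them, and repeat this step. If $f(u)>\widehat f$, set $t:=\ell(u)$.
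3. If now $f(z)\ge\widehat f$, accept $z$. Otherwise let $x'$ minimize $\ell$ over $P_k$. If $\ell(x')\ge t/2$, return $\ell$. If not, end the iteration with $x_k:=x'$ and the cut $\ell(y)\ge t$.

THEOREM 6.1 *For every concave $f$, this algorithm terminates with a global optimum of (2.1). The number of cuts obeys the bounds of Theorems 4.1 and 4.2(a), with $\delta$ as in (6.7).*

*Proof.* We always have $U\subset L(\widehat f)$. Step 2 is finite because $W$ grows. If $U=W$, then $U$ contains all vertices, since the graph of $P$ is connected. In that case the incumbent is optimal.

Suppose that $z$ is not accepted in step 3. Then $\ell(v)\ge f(v)-f(z)>0$, so $\ell>0$ on $P$. Since $f(u)\ge\widehat f+\varepsilon_0$, condition (6.7) gives $\ell(y)\ge f(y)-f(z)>0$ for $\|y-u\|\le2\delta$. Hence $t\ge2\delta\|\nabla\ell\|$. A returned function is therefore admissible, and the bound on the passes in Theorem 3.1 remains true.

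We next show that the cut $\ell\ge t$ is valid. Any vertex of $P$ with $\ell<t$ is joined to $v$ by an edge path on which $\ell<t$: descend to the face minimizing $\ell$ and continue within that face. A vertex of this path that lies in $U$ lies in $W$, by the choice of $t$, and so its neighbors lie in $U$. Following the path from $v$ shows that all vertices with $\ell<t$ are in $W$.

When the cut is made we have $\ell(v)\le\ell(x')<t$. Thus every vertex of $P\cap\{\ell\le t\}$ lies on an edge of $P$ with an endpoint where $\ell<t$. Both endpoints of that edge are in $U$. It follows that $P\cap\{\ell\le t\}\subset\operatorname{conv}U\subset L(\widehat f)$.

Finally, suppose that iteration $k$ ends with such a cut, and put $w=(\ell+t)/(\ell(x_k)+t)$. The denominator lies between $t$ and $3t/2$. Hence $w(x_k)=1$, $w\ge0$ on $P$, $\|\nabla w\|\le1/\delta$, and $w\ge4/3$ on $P_{k+1}$. So every pair of iterations still has a witness, which is all that the counts in Theorems 4.1 and 4.2(a) use. □

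If the vertex values are pairwise distinct, step 2 inspects only neighbors of the current incumbent, as the search for a star optimum does. With many ties it may inspect many vertices. Theorem 6.1 therefore bounds the number of cuts but not their cost.

## 7. Concluding Remarks

For a positive tolerance, a pure cutting plane algorithm can be made finite with cones that have only $n$ edges. Each cone is found by alternately moving a center and exchanging a coordinate. This lowers the exponent in the bound on the number of cuts from $2n$ to $(n-1)/2$, which is optimal for simplicial cuts. In fixed dimension, and with restarts, the number of cuts is also within a polylogarithmic factor of the size of the best standard branch and bound tree.

Some questions remain. For a fixed polytope there is a gap between the upper bound $O(\log^n(1/\varepsilon))$ and the single logarithm of Proposition 5.1. The factors $n^{O(n)}$ have not been optimized. We have counted linear programs and oracle calls in exact arithmetic, and have not studied the bit size of the cuts or their computational performance.
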